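# Max-sum Can Read Its Own Damping Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sum is the form of Belief propagation used for distributed constraint optimization problems (DCOPs). Cohen and Zivan proved that on trees it finds the optimum with any damping factor $\lambda<1$. On cyclic benchmarks they observed that solution quality depends strongly on $\lambda$, and they left open how to choose $\lambda$ from the structure of the problem.

We determine how irregular this dependence can be. Fix a rational $\delta\in(0,1)$ and consider the factors in $(\delta,1)$ with which Damped Max-sum reaches the optimum of a given DCOP without ties. We prove that the sets arising in this way are exactly the computably enumerable unions of rational open intervals. Each is realized by a single DCOP with Boolean variables and finite integer costs. Inside the set the algorithm converges to the optimum. For every other factor in the range it fails to converge, and even its anytime result misses the optimum by a prescribed ratio. Consequently, every algorithm that selects rational factors in this range meets a DCOP on which its selections are the only ones in the range that fail. The results concern synchronous runs from zero messages, with exact arithmetic, unperturbed costs and no limit on the number of iterations.

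## 1 Introduction

In a Distributed Constraint Optimization Problem (DCOP), agents assign values to variables so as to minimize a sum of local costs. Max-sum [7] is a widely used incomplete algorithm for this task. It is exact on trees, but on graphs with cycles it may oscillate among poor solutions.

Damping replaces each new message by a mixture of that message and the previous one, giving weight $\lambda$ to the latter. Cohen and Zivan [4] showed that on trees the choice of $\lambda$ affects only the running time. On cyclic benchmarks they found that damping, combined with an anytime mechanism that retains the best solution seen, greatly improves Max-sum. High factors were usually best, with graph coloring as an exception. They proposed to study the selection of $\lambda$ from the problem structure.

One might hope that the good factors form an interval, that behavior stabilizes as $\lambda\to1$, or at least that a good factor can be found when almost all factors are good. We show that all three fail. The following statements hold for every fixed rational $\delta\in(0,1)$, for the synchronous algorithm of [4] with exact arithmetic, no random value preferences and no iteration limit.

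1. Given any computably enumerable union $U$ of rational open intervals and any ratio $\rho$, we construct one Boolean DCOP that behaves as follows for all real $\lambda\in[\delta,1)$. If $\lambda\in U$, Damped Max-sum converges to the optimum. Otherwise it does not converge, and every solution it visits costs more than $\rho$ times the optimum (Proposition 3).
2. We prove that no other set of successful factors is possible, where success means reaching the optimum without ties. This characterizes these sets on $(\delta,1)$ (Proposition 4).
3. We deduce that success and failure can alternate infinitely often as $\lambda\to1$. Moreover, every algorithm for choosing rational factors in $[\delta,1)$ fails on a DCOP where all other factors in that range succeed (Corollary 1).

In our DCOP the messages measure $\lambda$ to increasing precision and run a program on the measurement. Its finitely many costs cannot depend on $\lambda$, so all estimates must hold uniformly as $\lambda\to1$.

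## 2 Related Work

The study in [4] was extended in [5], which combines damping with the splitting of constraints. Zivan, Lev and Galiki [16] proved that sufficiently strong damping gives convergence to the optimum on certain graphs with adjacent symmetric cycles. Zaed, Lev and Zivan [15] further investigated why damping helps. Gatterbauer [8] reports a sum-product example that converges for no damping factor.

Deng et al. [6] document the cost of tuning $\lambda$ and instead learn factors that vary over time and across edges. Our results concern one constant factor. Sample bounds for tuning algorithm parameters are studied in [1].

Several of our tools have precedents. Siegelmann and Sontag showed that piecewise-linear recurrent networks simulate machines [13] and can extract the digits of a real weight [12]. Counter machines are due to Minsky [10], and storing a counter as a negative power of two is standard for hybrid systems [9]. Alternating two registers to iterate a map follows Branicky [3]. Lemma 1 is the familiar reparameterization of max-product [14]. Ott and Stoop [11] related Belief propagation to Hopfield networks in a weak-coupling limit. The one-way link of Sect. 4 is modeled on the charge pump of electronics.

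To our knowledge, no earlier work characterizes the sets of successful damping factors or rules out a selection algorithm.

## 3 Background

### 3.1 Distributed Constraint Optimization

A DCOP consists of variables with finite domains, each held by an agent, and constraints that assign non-negative costs to combinations of values. A *solution* assigns all variables, and its cost is the sum of the constraint costs.

We construct *Boolean DCOPs*. These have domains $\{0,1\}$, unary and binary constraints, at most one binary constraint per pair, and finite costs. We work with rational costs, since scaling makes them integers without changing any decision.

### 3.2 Damped Max-sum

As in [4], all nodes send in every iteration, using the messages of the previous iteration. Messages start at zero, and only variable-nodes apply damping.

We represent a Boolean message by its cost for 0 minus its cost for 1. Let $h_x$ be this difference for the unary constraint of $x$. To prescribe $h_x$, we give one value cost $|h_x|$ and the other cost zero.

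For a binary constraint $f(x,y)$, let $q_{xf}(t)$ be the message from $x$ to $f$ in iteration $t$. Let $r_{fx}(t)$ be the message from $f$ to $x$ in iteration $t+1$. Then $q_{xf}(0)=q_{xf}(1)=0$, and for $t\ge0$,

$$r_{fx}(t)=\min_d\big(f(0,d)-d\,q_{yf}(t)\big)-\min_d\big(f(1,d)-d\,q_{yf}(t)\big),$$

$$b_x(t)=h_x+\sum_f r_{fx}(t),\qquad q_{xf}(t+2)=\lambda q_{xf}(t+1)+(1-\lambda)\big(b_x(t)-r_{fx}(t)\big).\tag{1}$$

Variable $x$ selects 1 if its *belief* $b_x(t)$ is positive and 0 if it is negative. Ties are broken arbitrarily.

Write $u^+=\max(u,0)$, and let $[u]_a^b$ be the point of $[a,b]$ nearest to $u$. We use two kinds of constraints of weight $W$.

- The equality $x=y$ costs $W$ when the values differ. It passes a message $q$ in either direction as $[q]_{-W}^W$.
- The implication $x\Rightarrow y$ costs $W$ when $x=1$ and $y=0$. It passes $q$ towards $y$ as $[q]_0^W$ and towards $x$ as $[q]_{-W}^0$. In $\bar x\Rightarrow y$ the values of $x$ are exchanged, which negates the messages to and from $x$.

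A factor $\lambda\in(0,1)$ is *successful* for a DCOP $\mathcal P$ if, at some iteration, the variables select an optimal solution without ties. Let $S(\mathcal P)$ be the set of successful factors. A set is *effectively open* if it is the union of rational open intervals listed by some program. The list may be finite or empty.

## 4 Introducing Circuits into Max-sum

Fix $\delta$ and let $\lambda\in[\delta,1)$. Put $\mu=(2-\lambda)/(1-\lambda)$. The letters $c,C$ denote positive constants independent of $\lambda$ and of time. For example, $\lambda^\mu\ge\delta e^{-1/\delta}=c$. Once the constants of Lemma 2 are fixed for our $\delta$, all later ones come from explicit estimates, so the constructions are effective.

**Lemma 1.** *Let $a_{xf}$ be rationals. A Boolean DCOP can be modified so that every solution costs exactly $\sum|a_{xf}|$ more, and its run from zero reproduces the original run from $q_{xf}(0)=q_{xf}(1)=a_{xf}$. Beliefs are equal, and messages differ by constants.*

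**Proof:** If $a_{xf}>0$, add $a_{xf}$ to the entries of $f$ with $x=0$ and to the unary cost of $x=1$. If $a_{xf}<0$, add $|a_{xf}|$ with the two values exchanged. Then $h_x$ decreases by $\sum_f a_{xf}$, and the messages $q_{xf}-a_{xf}$ and $r_{fx}+a_{xf}$ satisfy the new update equations. □

We may therefore prescribe rational initial messages, provided they do not depend on $\lambda$.

Sequences below are indexed by $\mathbb Z$ and are constant at negative times. We call this constant the *past*. Let $(Da)(t)=a(t-1)$, and define

$$H=\frac{(1-\lambda)D^2}{1-\lambda D},\qquad G=H^3,\qquad \zeta(t)=\lambda^{\max(t-1,0)}.$$

The power series $H$ and $G$ have non-negative coefficients with sum 1. Every sequence $q=Ha+\gamma\zeta$ satisfies $q(t+2)=\lambda q(t+1)+(1-\lambda)a(t)$ for $t\ge0$. Both of its initial values equal the past of $a$ plus $\gamma$.

A series $K=\sum_jK_jD^j$ is *short* if $\sum_j|K_j|e^{cj/\mu}\le C$. Sums and products of short series are short. A short series satisfies $\sum_j j|K_j|\le C\mu$ and $\sum_{j\ge L}|K_j|\le Ce^{-cL/\mu}$.

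**Lemma 2.** *The following series are short:*
$$H,\qquad \frac{1-H}{\mu(1-D)},\qquad \frac1{1+G},\qquad V=\frac1{1-G}-\frac1{3\mu(1-D)}.$$

**Proof:** The series $(1-\xi D)^{-1}$ is short if $|\xi|\le1-c$, and $\mu^{-1}(1-\xi D)^{-1}$ is short if $|\xi|\le1-c/\mu$. This covers the first two series, since $(1-H)/(1-D)=(1+(1-\lambda)D)/(1-\lambda D)$.

Let $\omega\ne1$ be a sixth root of unity. Let $\xi_1,\xi_2$ be the roots of $\xi(\xi-\lambda)=\omega(1-\lambda)$, with $|\xi_2|\le|\xi_1|$. Then
$$(1-\omega H)^{-1}=1+\frac{\omega(1-\lambda)D^2}{(1-\xi_1D)(1-\xi_2D)}.$$
We have $|\xi_2|\le\sqrt{1-\delta}$. Also $|\xi_1|<1$, because $|\xi|\ge1$ implies $|\xi(\xi-\lambda)|\ge1-\lambda$, with equality only at $\xi=1$. As $\lambda\to1$,
$$\xi_1=1-(1-\omega)(1-\lambda)+O((1-\lambda)^2).$$
Together with compactness away from 1, this gives $|\xi_1|\le1-c/\mu$. Hence $(1-\omega H)^{-1}$ is short.

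For $\omega=1$,
$$(1-H)^{-1}=\frac1{\mu(1-D)}+\frac1{(2-\lambda)(1+(1-\lambda)D)},$$
and the last term is short. Now use $(1\mp G)^{-1}=\frac13\sum_{\omega^3=\pm1}(1-\omega H)^{-1}$. □

In particular, if $y=Gy+d$ and $d$ has past 0, then

$$y(t)=y(-1)+\frac1{3\mu}\sum_{s\le t}d(s)+Vd(t).\tag{2}$$

A *circuit* is a finite family of sequences $x_v$, called *units*, with non-negative rational pasts and

$$x_v(t)=\Big(\beta_v+\gamma_v\zeta(t)+\sum_u w_{vu}\,Gx_u(t)\Big)^+\qquad(t\ge0).$$

The $w_{vu}$ are integers and the $\beta_v,\gamma_v$ are rational. None of these data depends on $\lambda$. The circuit is *bounded* if all units are at most some constant $B$.

A *signal* is an integer combination of units. Note that $E=E^+-(-E)^+$, and that a unit with zero coefficients contributes only to the past. We may thus define new signals, recursively and with arbitrary rational pasts, as integer combinations of terms $E$ and $E^+$, where $E=\beta+\gamma\zeta+G(\text{signal})$.

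For a signal $P$, put $\dot P=(1-H^2)H^2P$. Call $P$ *restless* if $H((\pm\dot P)^+)(t)\ge c$ for both signs and all $t\ge C\mu$. A restless signal cannot converge.

Circuits are directed, whereas constraints pass messages both ways. We use a restless signal to shut off the reverse direction.

**Proposition 1.** *For every bounded circuit with a restless signal there is a Boolean DCOP with prescribed rational initial messages, independent of $\lambda$, that has a variable $v$ for each unit and satisfies*
$$b_v(t)=\beta_v+\sum_u w_{vu}H^2x_u(t)\qquad(t\ge0).\tag{3}$$
*Its messages do not converge.*

**Proof:** Let $P=\sum_u c_ux_u$ be restless. We choose large integers $A,\Gamma,W$, in this order. All binary constraints have weight $W$.

For each unit create a variable $v$ with $h_v=0$, joined by equalities to two *collector* variables $g_v,g'_v$. A *link* of sign $s=\pm1$ from $u$ to a collector $g$ consists of a new variable $m$ with $h_m=-B$ and two constraints. The first is $u\Rightarrow m$. The second is $g\Rightarrow m$ if $s=1$, and $\bar g\Rightarrow m$ if $s=-1$.

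For all $u,v$, create:

- $|w_{vu}|$ links from $u$ to $g_v$, with the sign of $w_{vu}$;
- $A|c_u|$ links from $u$ to $g_v$, with the sign of $c_u$;
- $A|c_u|$ links from $u$ to $g'_v$, with the opposite sign.

A link is meant to deliver $s(Hx_u-B)$. Choose the unary term of each collector $g$ so that this term and the intended deliveries sum to $I_g$, where
$$I_{g_v}=\beta_v+\sum_uw_{vu}Hx_u+AHP,\qquad I_{g'_v}=-AHP.$$
Define $b_v$ by (3) at all times. We claim that the messages are as follows, where $g$ is a collector of $v$ and $m$ belongs to a link from $u$ to $g$.

| Direction | Message sent | Message arriving |
|---|---|---|
| $u\to m$ | $Hb_u+\gamma_u\zeta$ | $x_u$ |
| $m\to g$ | $Hx_u-B$ | $s(Hx_u-B)$ |
| $g\to v$ | $HI_g$ | unchanged |
| $v\to g$ | $Hb_v-H^2I_g$ | unchanged |
| $g\to m$ | $J=H\big((1-H^2)I_g+Hb_v-s(Hx_u-B)\big)$ | $(sJ)^+$ |
| $m\to u$ | $H((sJ)^+)-B+\Gamma\zeta$ | $0$ |

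Each sent message has the same rational value at times 0 and 1, independent of $\lambda$. Prescribe these as the initial messages. Since $HI_{g_v}+HI_{g'_v}=b_v$, the last column gives the beliefs (3), and the middle column satisfies (1).

It remains to check that the constraints turn the middle column into the last one. The second row is non-positive because $x_u\le B$. The sixth row must be non-negative.

We have $J=\pm A\dot P+O(1)$, where the error bound is independent of $A$. Restlessness therefore makes the sixth row non-negative for $t\ge C\mu$ when $A$ is large. For earlier times, $\zeta(t)\ge c$, so a large $\Gamma$ suffices. Finally, take $W$ above the absolute values of all sent messages, so that clipping at $\pm W$ never occurs.

The claim follows by induction on time. The non-convergent signal $P$ is an integer combination of messages arriving in the first row. □

## 5 Reading the Damping Factor

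We now build a circuit that tests whether $\lambda\in U$. Damping leaves a trace of every earlier value, so the operations below are inexact. We control the errors with a clock that slows down after every step.

A *formula* is a function built from coordinates and rational constants by addition, subtraction, halving and positive part. Minima, maxima and clipping are formulas. Norms are maximum norms.

**Lemma 3.** *Given a formula $F$ and a vector $x$ of bounded signals, one can add bounded units forming a signal $\hat F$ such that, for all times $t$ and points $\xi$,*
$$|\hat F(t)-F(\xi)|\le\sum_jK_j\|x(t-j)-\xi\|.$$
*Here $K$ is a non-negative short series determined by $F$. The same holds for $G\hat F$. If the last operation of $F$ is clipping to $[a,b]$, then $\hat F$ takes values in $[a,b]$.*

**Proof:** Use induction on $F$, giving $\hat F$ the past $F(x(-1))$. Coordinates, constants, sums and differences are immediate. For $F=F_1^+$, take $\hat F=(G\hat F_1)^+$. For $F=F_1/2$, take $\hat F=G\hat F_1-G\hat F$. Then $\hat F=G(1+G)^{-1}\hat F_1$, and this series is short with coefficient sum $1/2$. Realize clipping as $a+(G\hat F_1-a)^+-(G\hat F_1-b)^+$. □

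**Lemma 4.** *There are a bounded signal $\vartheta$ and a continuous, strictly increasing function $\theta:(0,1)\to(0,1/3)$ with $|\vartheta(t)-\theta(\lambda)|\le Ce^{-ct/\mu}$. At rational arguments, $\theta$ takes computable rational values.*

**Proof:** Let $\vartheta$ have past 0 and satisfy $\vartheta=G\vartheta+\zeta-(2\zeta-1)^+$. The input equals $\min(\zeta,1-\zeta)$. Thus (2) gives the estimate, with
$$\theta(\lambda)=\frac1{3\mu}\sum_{j\ge0}\min(\lambda^j,1-\lambda^j).$$
On the interval where $\lambda^k\le\frac12\le\lambda^{k-1}$, summation gives
$$1+3\theta=\frac{\Lambda}{2-\lambda},\qquad \Lambda=(1-\lambda)(k+1)+2\lambda^k.$$
Here $\Lambda'=2k\lambda^{k-1}-k-1\ge-1$, and $\Lambda>2-\lambda$ because $\theta>0$. So $\Lambda'(2-\lambda)+\Lambda>0$, and $\theta$ increases strictly on each interval. The expressions agree at common endpoints. □

**Lemma 5.** *There is a rational $\nu>0$ with the following property. Let $R$ be a signal with values in $[0,\nu]$, which may depend on the signals added here. Put $\sigma(t)=\frac1{3\mu}\sum_{s=0}^tGR(s)$. One can add bounded units forming a clock signal $P$ such that:*

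*(i) $|P(t)-P(s)|\le\sigma(t)-\sigma(s)+0.01$ for $s\le t$, and $|GP-P|\le0.01$.*

*(ii) There are times $-1=t_0<t_1<\cdots$, possibly ending with $\infty$, such that $|P(t_k)|\le0.02$ at finite $t_k$. On $[t_k,t_{k+1}]$ we have $(-1)^kP\ge-0.03$ and $\sigma\le\sigma(t_k)+6$. If $t_{k+1}$ is finite, then $(-1)^kP\ge0.9$ somewhere in this interval.*

*(iii) If $R$ is the constant $\nu$, then $P$ is restless.*

**Proof:** Let $F_1(p,q)=[10(p+2q)]_{-1}^1$ and $F_2(p,q)=[10(q-2p)]_{-1}^1$. Apply Lemma 3 to the pair $(P,Q)$ with past $(0,1)$ defined by
$$P=GP+[G\hat F_1-GP]_{-GR}^{GR},\qquad Q=GQ+[G\hat F_2-GQ]_{-GR}^{GR}.$$
These are signals, since $[u]_{-a}^a=(u+a)^+-(u-a)^+-a$. They stay in $[-1,1]$.

Let $d=P-GP$, so that $|d|\le GR\le\nu$. By (2),
$$P(t)-P(s)=\frac1{3\mu}\sum_{s<u\le t}d(u)+O(\nu),\tag{4}$$
and likewise for $Q$. Both signals therefore change by at most $C\nu(1+j/\mu)$ in $j$ steps.

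Take $\nu\le0.01$ so small that the error in (4) is at most $0.01$. This gives (i). By Lemma 3 we may also assume that $G\hat F_i(t)$ is within $0.01$ of $F_i(P(t-1),Q(t-1))$.

We claim that if $P+2Q\ge0.1$ throughout $[s,t)$, where $s\ge-1$, then
$$P(t)\ge\min\big(P(s)+\sigma(t)-\sigma(s),\,0.95\big)-0.01.\tag{5}$$
Let $u$ be the last time in $[s,t]$ with $P\ge0.95$, or $u=s$ if there is none. On $(u,t]$ we have $P<0.95<G\hat F_1$, which forces $d=GR$. So (4) gives (5). By symmetry, (5) also holds after any number of substitutions $(P,Q)\mapsto(-Q,P)$.

Suppose that $P(s)\ge0.9$ and $|Q(s)|\le0.02$. Let $s'$ be the first later time with $P\le0$. Write $x=\sigma(t)-\sigma(s)$, which grows by at most $0.01$ per step.

- While $x\le0.3$, we have $|Q|\le0.33$. Induction with (5) gives $P\ge0.89$. By (i), $P\ge0.17$ as long as $x\le1$.
- On $[s,s']$, induction with (5) gives $-Q\ge\min(x-0.02,0.95)-0.01$. Indeed, before $s'$ this bound implies $2P-Q\ge0.31$ when $x\le1$, and $2P-Q\ge0.94$ when $x>1$.
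- Once $x>1$, we have $-P-2Q\ge0.88$ up to $s'$. By (5), $P$ becomes non-positive before $x$ reaches 3.

Hence $x\le3$, $P\ge-0.02$ and $Q\le0.03$ on $[s,s']$. If $s'$ is finite, then $-Q(s')\ge0.9$ and $|P(s')|\le0.02$. The argument then repeats for $(-Q,P)$. Start with the pair $(Q,-P)$ at time $-1$, and let the $t_k$ be every second endpoint. This proves (ii).

For (iii), write $\dot P=2\mu(1-D)\tilde P$, where
$$\tilde P=\frac{1-H}{\mu(1-D)}\cdot\frac{1+H}2\,H^2P.$$
This series is short with coefficient sum 1, so $|\tilde P-P|\le0.1$ for small $\nu$. By (ii), $t_{k+1}-t_k\le18\mu/\nu$. In every window of $C\mu$ non-negative times, $\tilde P$ therefore both rises and falls by at least 1. Each of $(\pm\dot P)^+$ sums to at least $2\mu$ over the window. Thus $H((\pm\dot P)^+)\ge2\mu(1-\lambda)\lambda^{C\mu}\ge c$ from time $C\mu+2$ on. □

**Lemma 6.** *Let each coordinate of $\Psi:\mathbb R^n\times\mathbb R\to[0,1]^n$ be a formula clipped to $[0,1]$. Let $z_0\in[0,1]^n$ and $\kappa>0$ be rational. There is a bounded circuit with a signal vector $X$, of past $z_0$, with the following property. For each $\lambda$ there are points $z_k\in[0,1]^n$ and finite times $-1=t_0<t_1<\cdots$ such that*
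$$\|z_{k+1}-\Psi(z_k,\theta(\lambda))\|\le\kappa4^{-k}.$$
*On $[t_k,t_{k+1}]$, each coordinate of $X$ is within $\kappa$ of the interval spanned by that coordinate of $z_{k-1},z_k,z_{k+1}$, where $z_{-1}=z_0$.*

**Proof:** Add a coordinate numbered 0, with a small rational initial value $\epsilon\le\nu/2$ and update $u\mapsto[u/2]_0^{\nu/2}$. Put $\epsilon_k=\epsilon2^{-k}$. Constants in this proof are independent of $k$ and $\epsilon$.

*Registers.* Take two vectors $X,Y$ with past $z_0$, and a clock $P$ of rate $R=X_0+Y_0$. Call $T_Y=G\hat\Psi(X,\vartheta)$ the *target* of $Y$. Set, coordinatewise,
$$Y=GY+(T_Y-GY+E)^+-E^+,\qquad E=10GP-4.$$
Define $X$ in the same way, exchanging $X$ with $Y$ and replacing $P$ by $-P$.

Each coordinate of $Y$ lies between those of $GY$ and $T_Y$, and similarly for $X$. So the registers stay in the unit cube and $R\in[0,\nu]$. If $P\ge0.6$, then $Y=T_Y$ and we call $Y$ *open*. If $P\le0.25$, then $Y=GY$ and we call $Y$ *closed*.

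The *memory* of a coordinate $y$ at time $t$ consists of the six numbers $H^iy(t),H^iy(t+1)$ for $i=1,2,3$. The next memory consists of convex combinations of these numbers and $y(t)$. This gives an invariance property:

(†) If the memory lies in an interval, then it and $y$ remain there as long as, at each step, the register is closed or its target lies in that interval.

*Induction.* Use the times $t_k$ of Lemma 5. Call $X$ the *source* for even $k$, and $Y$ for odd $k$. We prove the following for a constant $C_1$ and sufficiently small $\epsilon$:

- $t_k$ is finite;
- at $t_k$, the source's memory is within $\epsilon_k^2$ of $z_k$, and the other memory is within $4\epsilon_k^2$ of $z_{k-1}$;
- $\|z_{j+1}-\Psi(z_j,\theta)\|\le C_1\epsilon_j^2$ for all $j<k$.

This holds for $k=0$. Assume it for $k$, which by symmetry we take to be even. Coordinate 0 of $z_j$ equals $\epsilon_j$ up to relative error $\sum_i2C_1\epsilon_i\le\frac12$, for $0\le j\le k$.

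The register $X$ is closed throughout $[t_k,t_{k+1}]$. By (†) it stays within $\epsilon_k^2$ of $z_k$. Hence $GR\ge\epsilon_k/4$, and Lemma 5(ii) shows that $t_{k+1}$ is finite.

Put $L=\lfloor\mu/(10\epsilon_k)\rfloor$. While $GR\le5\epsilon_k$, Lemma 5(i) shows that $P$ changes by less than $0.2$ in $L$ steps. Let $u$ be the first time after $t_k$ with $P>0.25$. Both registers are closed before $u$, so $GR\le5\epsilon_k$ through time $u$. It follows that $u>t_k+L$.

Apply Lemmas 3 and 4, splitting the sum at delay $L/2$. On $[u,t_{k+1}]$ we obtain
$$\|T_Y-\Psi(z_k,\theta)\|\le C\epsilon_k^2+Ce^{-c/\epsilon_k}\le C_2\epsilon_k^2.$$
By (†), each coordinate of $Y$ and its memory stay within $C\epsilon_k^2$ of the interval between the corresponding coordinates of $z_{k-1}$ and $\Psi(z_k,\theta)$. In particular, $GR\le5\epsilon_k$ on all of $[t_k,t_{k+1}]$.

Since $P$ reaches $0.9$, the register $Y$ is open for $L$ consecutive steps. Its memory is then within $C_2\epsilon_k^2+Ce^{-c/\epsilon_k}\le C_1\epsilon_k^2$ of $\Psi(z_k,\theta)$, where $C_1=C_2+1$. By (†) this persists until $t_{k+1}$. Define $z_{k+1}=GY(t_{k+1})$.

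Finally, $Y$ is closed during the last $L$ steps before $t_{k+1}$. By (2), it is within $Ce^{-c/\epsilon_k}$ of a constant vector during the last $L/2$ steps. Its memory at $t_{k+1}$ is therefore within $Ce^{-c/\epsilon_k}\le\epsilon_{k+1}^2$ of $z_{k+1}$. This completes the induction. Both assertions follow by taking $\epsilon$ small. □

**Proposition 2.** *Given a program listing an effectively open $U\subseteq(0,1)$, one can compute a bounded circuit with a restless signal and a signal $\alpha$ such that, for $\lambda\in[\delta,1)$:*

- *if $\lambda\notin U$, then $\alpha\le1/4$ at all times;*
- *if $\lambda\in U$, then $\alpha\ge3/4$ from some time on.*

**Proof:** We may assume that the listed intervals $(a,b)$ satisfy $0<a<b<1$. Associate with a word $d_1\cdots d_j$ over $\{0,\frac12,1\}$ the interval $[p,p+2^{-j}]$, where $p=\sum_id_i2^{-i}$. Applying the maps $y\mapsto[2y-d_i]_0^1$ in order sends $y$ to $[2^j(y-p)]_0^1$.

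For fixed $j$, the number $p$ ranges over all multiples of $2^{-j-1}$ in $[0,1-2^{-j}]$. So the middle halves of these intervals cover $[2^{-j-2},1-2^{-j-2}]$.

Call a word *admissible* if its interval lies in $(\theta(a),\theta(b))$ for a listed $(a,b)$. By Lemma 4, admissible words can be enumerated. If $\lambda\notin U$, then $\theta(\lambda)$ lies in none of their intervals. If $\lambda\in U$, it lies in the middle half of one.

Counter machines, whose instructions are increments, zero tests and decrements of positive counters, can carry out any algorithm [10]. Take one that enumerates the admissible words. Give it two real registers $y$ and $\alpha$, initially 0, which never affect its control flow. For each word of length $j$, it first idles for $j$ steps. It then loads $y\leftarrow\theta(\lambda)$, applies the $j$ maps, and executes a *test*. Counter instructions may be interleaved with these operations.

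Let $\mathrm{rd}(u)=[8u-5]_0^1$. Every instruction replaces $\alpha$ by $\mathrm{rd}(\alpha)$. A test also adds $[10\min(y,1-y)-1]_0^1$.

Encode a counter of value $i$ by $2^{-i}$, and the current instruction by indicator coordinates $s_l$. Increments halve a coordinate and decrements double it. A zero test on coordinate $u$ assigns $\mathrm{rd}(u)$ and $1-\mathrm{rd}(u)$ to the indicators of its two successors. Each instruction thus gives a vector $\Psi_l$ of formulas, which we clip to $[0,1]$. Apply Lemma 6 with $\kappa=0.001$ to
$$\Psi=\Big[\sum_l\big(\Psi_l+\mathrm{rd}(s_l)-1\big)^+\Big]_0^1.$$

We check by induction that the points $z_k$ follow the machine. Indicators are always within $\kappa$ of their intended values. Counters are at most $k$ after $k$ steps, so their encodings have relative error at most $\sum_k2^{k+1}\kappa4^{-k}=4\kappa$. Hence all roundings of indicators and counters are correct.

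For a word of length $j$, the load occurs at step $j$ or later. The error in $y$ at the test is therefore at most $2^j\sum_{k\ge j}\kappa4^{-k}\le2\kappa$.

If $\lambda\notin U$, the intended $y$ is 0 or 1 at every test, so every test adds 0. If $\lambda\in U$, the intended $y$ lies in $[\frac14,\frac34]$ at some test. That test adds 1, and rounding preserves the result thereafter. The corresponding coordinate of $X$ is the required signal. A second clock, of constant rate $\nu$, supplies the restless signal. □

## 6 Sets of Successful Damping Factors

It remains to let the signal $\alpha$ decide both convergence and solution quality.

**Proposition 3 (main result).** *Fix a rational $\delta\in(0,1)$. Given a program listing an effectively open $U\subseteq(0,1)$ and an integer $\rho\ge1$, one can compute a Boolean DCOP with non-negative integer costs and a unique optimum such that, for every real $\lambda\in[\delta,1)$, the run (1) from zero messages behaves as follows.*

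*(a) If $\lambda\in U$, the messages converge, and from some iteration on the optimum is selected without ties.*

*(b) If $\lambda\notin U$, the messages do not converge, and every selected solution costs more than $\rho$ times the optimum.*

**Proof:** Add a unit $v_*$ with value $(2-4G\alpha)^+$ to the circuit of Proposition 2. Proposition 1 gives a DCOP $\mathcal P_0$ with $n$ variables in which $b_{v_*}=2-4H^2\alpha$. This belief is always at least 1 if $\lambda\notin U$. It is eventually at most $-\frac12$ if $\lambda\in U$.

*Construction.* Let the integer $W$ exceed the sum of all cost entries of $\mathcal P_0$, and put $N=nW+2$. Add four *latch* variables, each with unary term $-N$. Join them pairwise by equalities of weight $M$, with initial messages $3N$. For each latch variable $o$, add:

- a constraint $x\Rightarrow o$ of weight $W$ for every variable $x$ of $\mathcal P_0$;
- $N$ new *relay* variables $y$, with constraints $v_*\Rightarrow y$ and $y\Rightarrow o$ of weight 1, whose initial messages in the direction of $o$ are 1;
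- a path of $\ell$ new variables attached to $o$, using equalities of weight $M$, whose far end has unary term $-M$.

All other new unary terms and initial messages are zero. Let $C_0$ be the cost of the all-zero solution after Lemma 1 is applied. It does not depend on $M$ or $\ell$. Choose $M>\max(\rho C_0,10N/\delta)$.

A solution with a latch or path variable equal to 1 costs at least $M$. If all of these are 0, a variable of $\mathcal P_0$ equal to 1 incurs $4W$, which exceeds any saving. If the variables of $\mathcal P_0$ are also 0, a relay equal to 1 incurs an extra 1. So the all-zero solution is the unique optimum.

*The latch equation.* Each path delivers $-p(t)$ to its latch variable, where $p=MH^\ell\mathbf 1_{t\ge0}$ is non-decreasing and tends to $M$. We have
$$\sum_jH_je^{-j/\mu}\le\frac{1-\lambda}{1-\lambda+1/\mu}\le\frac23,$$
and hence $p(t)\le Me^{t/\mu}(2/3)^\ell$. Put $T=\lceil2M\mu\rceil$. Choose $\ell$, independently of $\lambda$, so that $p\le N$ through time $T$.

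By symmetry, the twelve messages sent within the latch have a common value $q$. Let $\eta$ be $-N$ plus the sum of the messages that a latch variable receives from implications. Then $|\eta|\le N$ at all times, and
$$q(t+2)=\lambda q(t+1)+(1-\lambda)\big(2[q(t)]_{-M}^M-p(t)+\eta(t)\big).\tag{6}$$

For $M'\in\{M,2M\}$, define a comparison sequence by $u(0)=u(1)=3N$ and
$$u(t+2)=\lambda u(t+1)+(1-\lambda)\big(2\min(u(t),M')-2N\big).\tag{7}$$
It is non-decreasing and tends to $2M'-2N$. While $u(t)<M'$, the quantity $u(t+1)+(1-\lambda)u(t)$ grows by at least $N/\mu$ per step. For $M'=M$ this forces $u(T)\ge M$. Comparing (6) with (7) gives $q\ge3N$ through time $T$, and $q(T),q(T+1)\ge M$.

Let $t^*$ be the first time after $T$ with $q\le M/2$, or $\infty$ if there is none. Before $t^*$ we have $3[q]_{-M}^M-p-N>0$. The latch beliefs are therefore positive, and the latch sends non-negative messages to its implications. These return 0, as do the constraints from the relays to $v_*$. Thus $\mathcal P_0$ runs undisturbed before $t^*$.

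*The case $\lambda\notin U$.* Before $t^*$ each relay delivers 1, so $\eta\ge0$. By (6), $q$ then stays at least $M$ from time $T$ on. Hence $t^*=\infty$. The latch variables always select 1, at cost at least $M>\rho C_0$. The messages of $\mathcal P_0$ do not converge. This proves (b).

*The case $\lambda\in U$.* The deficit $\Delta=M-q$ satisfies
$$\Delta(t+2)=\lambda\Delta(t+1)+(1-\lambda)\big(2[\Delta(t)]_0^{2M}+p(t)-M-\eta(t)\big).$$
Suppose that $t^*=\infty$. The relays' deliveries then tend to 0, so $\limsup\eta\le nW-N=-2$. Eventually $p-M-\eta\ge1$. The quantity $\Delta(t+1)+(1-\lambda)\Delta(t)$ then grows by at least $1-\lambda$ per step, contradicting $\Delta<M/2$. So $t^*$ is finite.

Since $\Delta(T),\Delta(T+1)\le0$, we must have $p-M-\eta>0$ at some time up to $t^*-2$. From then on $p\ge M-N$, and so $p-M-\eta\ge-2N$, whatever happens in $\mathcal P_0$. Thus
$$\Delta(t^*)\ge M/2\ge3N,\qquad\Delta(t^*+1)\ge\delta M/2-2N\ge3N.$$
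Comparison with (7) for $M'=2M$ gives $\liminf\Delta\ge4M-2N>2M$. Hence eventually $q<-M$.

All other messages sent by the latch then fall below $-M$ as well. Every variable of $\mathcal P_0$ receives $-W$ four times, while its remaining positive contributions total less than $W$. Its outgoing messages therefore fall below $-W$ and saturate their constraints. Each relay eventually receives 0 and $-1$. The path messages tend to $-M$ in both directions.

All function-node messages thus converge. By (1), so do the variable-node messages. All limiting beliefs are negative, which proves (a). Lemma 1 and scaling give zero initial messages and integer costs. □

**Proposition 4.** *Let $\delta\in(0,1)$ be rational. A set $U\subseteq(\delta,1)$ equals $S(\mathcal P)\cap(\delta,1)$ for some DCOP $\mathcal P$ with finite integer costs if and only if $U$ is effectively open.*

**Proof:** Sufficiency is Proposition 3. For necessity, fix $\mathcal P$, with any finite domains, and an iteration $t$. The beliefs are continuous semialgebraic functions of $\lambda$ whose descriptions can be computed. Success at iteration $t$ is a finite union, over the optimal solutions, of systems of strict inequalities. It therefore defines an open set.

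Whether a given rational interval lies in this set is a first-order statement about the real field, and is decidable by Tarski's theorem [2]. List all such subintervals of $(\delta,1)$, for all $t$. □

Say that a factor *fails* if it behaves as in Proposition 3(b).

**Corollary 1.** *Fix $\delta$ and $\rho$, and consider only factors in $[\delta,1)$.*

1. *On some Boolean DCOP, success and failure alternate infinitely often as $\lambda\to1$.*
2. *For every $\epsilon>0$ there is a Boolean DCOP on which all rational factors succeed, although all factors outside a set of measure less than $\epsilon$ fail.*
3. *Let an algorithm map every Boolean DCOP to a finite list of rational factors. There is a Boolean DCOP on which every listed factor fails and every other factor gives convergence to the optimum.*
4. *For every $k$ there are $k$ Boolean DCOPs such that, for each subset of them, some factor succeeds on that subset and fails on the rest. Thus the success indicators, indexed by $\lambda$, have infinite VC dimension.*

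**Proof:** For 1, take $U=\bigcup_{k\ge1}(1-\frac1{2k},1-\frac1{2k+1})$. For 2, cover the rationals in $(0,1)$ by a computable sequence of intervals of total length less than $\epsilon$.

For 3, let $\mathcal P_e$ be the DCOP that Proposition 3 computes from program $e$. The construction does not run $e$, so it always terminates. Kleene's recursion theorem allows a program to use its own code. Hence some program $e$ computes $\mathcal P_e$, runs the selection algorithm on it, and lists the complement of the output in $(0,1)$. This $\mathcal P_e$ is the required DCOP.

For 4, assign disjoint rational open subintervals of $(\delta,1)$ to the subsets of $\{1,\dots,k\}$. For the $i$-th DCOP, let $U$ be the union of the intervals whose subsets contain $i$. □

## 7 Conclusion

On trees with a unique optimum, every damping factor below 1 leads Max-sum to that optimum. On general DCOPs, we proved that effective openness is the only restriction on the successful factors above a fixed $\delta>0$. This already holds for Boolean variables and binary constraints, and the anytime mechanism does not change it. A selection rule of the kind sought in [4] that picks factors from this range can therefore be guaranteed to work only on restricted classes of problems.

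Our instances are large and rely on exact cancellations, so they do not contradict the benchmark results of [4]. It remains open whether a single instance can realize a prescribed set on all of $(0,1)$. It is also open how much of this irregularity survives rounding or small random value preferences.

## References

1. Balcan, M.-F., Nagarajan, V., Vitercik, E., White, C.: Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In: COLT (2017)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Branicky, M.S.: Universal computation and other capabilities of hybrid and continuous dynamical systems. Theor. Comput. Sci. **138**, 67–100 (1995)
4. Cohen, L., Zivan, R.: Max-sum revisited: the real power of damping. In: AAMAS 2017 Visionary Papers, LNAI 10643, pp. 111–124 (2017)
5. Cohen, L., Galiki, R., Zivan, R.: Governing convergence of Max-sum on DCOPs through damping and splitting. Artif. Intell. **279**, 103212 (2020)
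6. Deng, Y., Kong, S., Liu, C., An, B.: Deep attentive belief propagation: integrating reasoning and learning for solving constraint optimization problems. In: NeurIPS (2022)
7. Farinelli, A., Rogers, A., Petcu, A., Jennings, N.R.: Decentralised coordination of low-power embedded devices using the max-sum algorithm. In: AAMAS, pp. 639–646 (2008)
8. Gatterbauer, W.: The linearization of belief propagation on pairwise Markov networks. arXiv:1502.04956 (2015)
9. Henzinger, T.A., Kopke, P.W., Puri, A., Varaiya, P.: What's decidable about hybrid automata? J. Comput. Syst. Sci. **57**, 94–124 (1998)
10. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
11. Ott, T., Stoop, R.: The neurodynamics of belief propagation on binary Markov random fields. In: NIPS, pp. 1057–1064 (2006)
12. Siegelmann, H.T., Sontag, E.D.: Analog computation via neural networks. Theor. Comput. Sci. **131**, 331–360 (1994)
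13. Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. J. Comput. Syst. Sci. **50**, 132–150 (1995)
14. Wainwright, M.J., Jaakkola, T.S., Willsky, A.S.: Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. Stat. Comput. **14**, 143–166 (2004)
15. Zaed, U., Lev, O., Zivan, R.: Insights regarding the success of damping in improving belief propagation. In: AAMAS (2025)
16. Zivan, R., Lev, O., Galiki, R.: Beyond trees: analysis and convergence of belief propagation in graphs with multiple cycles. In: AAAI (2020)
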